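\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
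\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fb}{\mathfrak{b}}

\title{On Unstable Poles in the Nuclear Norm Heuristic\\
for Hankel Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nuclear norm heuristic completes the $n\times n$ Hankel matrix of a
stable single-pole system from $n$ entries of its impulse response, and it
fails when the pole is outside the unit circle. We ask whether stability is
still necessary at higher orders, and show that it is not. For all $n\ge n_0$,
every real $h$ with $|h|>1$ is a pole of an exactly recovered system of order
$O(1+n(|h|-1))$, and this order is less than $n$. In particular, the heuristic
can return the unique minimal rank completion although it contains a mode that
grows at a fixed exponential rate. Conversely, at any fixed order the poles of
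a recovered system have modulus at most $1+O(1/n)$.
\end{abstract}

\section{Introduction}

The nuclear norm is the usual convex substitute for the order of a linear
system \cite{FHB}. Dai and Pelckmans \cite{DP} studied it on the following
task. Let $(g_k)_{k\ge0}$ be the impulse response of a real scalar system of
order $r<n$, and let $G_0=(g_{p+q})_{p,q=0}^{n-1}$. Given $g_0,\dots,g_{n-1}$
without noise, one solves
\begin{equation}\label{eq.opt}
 \min_{G\ \mathrm{Hankel}}\|G\|_*
 \quad\text{s.t.}\quad G(p,q)=G_0(p,q)\ \text{ for }p+q\le n-1 .
\end{equation}
We call the system \emph{recovered} if $G_0$ is the only minimizer. They proved
that $g_k=h^k$ is recovered when $|h|<1$.

Usevich and Comon \cite{UC} showed that this hypothesis is needed. If $|h|>1$,
the heuristic continues the data with the reflected pole $1/h$. They also proved
recovery for $r\le n/2$ when all poles lie in a sufficiently small disc. Gillard
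and Usevich \cite{GU} showed that a single growing exponential can be recovered
if fewer entries are missing than in \eqref{eq.opt}, and proposed damping the
data to deal with growth. See \cite{GU2} for a survey. Guarantees such as
\cite{CC,SOF} concern random observations and do not cover \eqref{eq.opt}.

These results suggest that \eqref{eq.opt} enforces stability, so that a singular
minimizer never has a pole outside the unit circle. We know of no work that asks
whether this holds beyond order one. We show that it fails, by a margin that does
not shrink as $n$ grows: the other modes of a system can make an unstable mode
recoverable. We also show that a fixed margin requires an unbounded number of
such modes.

Section 2 states and proves the two theorems. Section 3 discusses their scope
and what is left open. Four technical Facts are proved in the Appendix.

Vectors are bold, and rows and columns are numbered from $0$. We write
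$\|\cdot\|_*$ and $\|\cdot\|_2$ for the nuclear and spectral norms. The Frobenius
or Euclidean norm is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$,
and $O(\cdot)$ refers to this norm. If $X=U\Sigma V^T$ is a reduced singular value
decomposition, then $\sgn X=UV^T$ and $Q_X=I-UU^T$. We put
$\av\wedge\bv=\av\bv^T-\bv\av^T$ and $[X,X']=XX'-X'X$. The last coordinate vector
is $\ev$. Positive absolute constants are denoted by $c$ and $C$, and may change
from line to line.

\section{Results}

\begin{Theorem}\label{thm.1}
There are absolute constants $n_0,c,C>0$ with the following property. For every
$n\ge n_0$ and every real $h$ with $|h|>1$, there is a real system of order
\[
 r\le\min\{\,C+Cn(|h|-1),\ (1-c)n\,\}
\]
that has $h$ as a simple pole and is recovered by \eqref{eq.opt}. Its mode $bh^k$
satisfies
\begin{equation}\label{eq.size}
 \|b\,\hv\hv^T\|_2\ge c\min\{1,n(|h|-1)\}^2\,\|G_0\|_2,
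 \qquad \hv=[1,h,\dots,h^{n-1}]^T .
\end{equation}
\end{Theorem}

\begin{Theorem}\label{thm.2}
There is an absolute constant $C_0$ such that the following holds with
$K=C_0r^4$. If a system has order $r$, if $n\ge K^r$, and if $G_0$ is a minimizer
of \eqref{eq.opt}, then every pole satisfies $|\lambda|\le\exp(K^r/n)$.
\end{Theorem}

\begin{Remark}
Let $\varrho(n,r)$ be the supremum of the pole moduli of recovered systems of
order at most $r$. Then $\varrho(n,1)=1$ by \cite{DP,UC}. For an absolute constant
$r_0$ and $n\ge n_0$, the theorems give
\[
\begin{array}{ll}
 \varrho(n,r)=1+\Theta(1/n)&\text{for each fixed }r\ge r_0,\text{ as }n\to\infty,\\
 \varrho(n,r)\ge1+cr/n&\text{for }r_0\le r<n,\\
 \varrho(n,r)=\infty&\text{for }(1-c)n\le r<n .
\end{array}
\]
\end{Remark}

\begin{Remark}
Fix $h>1$ close enough to $1$ and let $n\to\infty$. Theorem~\ref{thm.1} then gives
$r\le n/2$, so $G_0$ is also the unique completion of minimal rank
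\cite[Theorem 3.1]{GU}. The unstable mode is not negligible. By \eqref{eq.size},
its contribution to $g_{2n-2}$ is at least a fixed fraction of the largest entry
of $G_0$ in modulus.
\end{Remark}

\subsection{Proof of Theorem 1}

Lemma~\ref{lem.cert} reduces recovery to finding a certificate. We start from a
system whose poles fill some arcs of the unit circle, perturb it, and add one
pole near $1$. Lemma~\ref{lem.sign} is the main step: for suitable arcs, the
linearized certificate equations push the added pole \emph{outwards}.
Lemma~\ref{lem.inv} solves these equations with bounds independent of $n$, and
Lemma~\ref{lem.exact} passes to an exact certificate.

The substitution $g_k\to(-1)^kg_k$ lets us assume $h>1$. We reverse the columns
and work with the Toeplitz matrix $T(p,q)=g_{n-1+p-q}$ of a system. Its unknown
entries lie strictly below the diagonal. Let $\cT$ be the space of real
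$n\times n$ Toeplitz matrices, $\cT_m$ its subset of rank $m$, and $\cA$ its
subspace of skew-symmetric matrices. We first recall some classical structure.

\begin{Proposition}\label{prop.1}
For $1\le m<n$, the set $\cT_m$ is a smooth manifold of dimension $2m$. Its
tangent space at $T$ is $\{E\in\cT:Q_TEQ_{T^T}=0\}$. A matrix $T\in\cT_m$ belongs
to a system of order $m$ if and only if $Q_T\ev\ne0$.
\end{Proposition}

\begin{proof}
Let $\cP_d$ be the polynomials in $\xi$ of degree less than $d$, identified with
their coefficient vectors. By \cite[Chapter 5]{HR} (see also
\cite[Section 3.5]{GU2}), $\ker T^T=a\cP_{n-m}$ for a nonzero polynomial $a$ of
degree at most $m$. It is unique up to a factor and depends smoothly on the
kernel. The functional $\xi^k\mapsto g_k$ therefore vanishes on $a\cP_{2n-1-m}$.
This identifies $\cT_m$ with an open subset of a vector bundle with
$m$-dimensional fibres over the projective space of $a$.

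A tangent vector $E$ satisfies $Q_TEQ_{T^T}=0$. This equation says that the
functional of $E$ vanishes on $a^2\cP_{2n-1-2m}$, so it defines a space of
dimension exactly $2m$. Finally, $Q_T\ev\ne0$ means that $\deg a=m$, that is,
$g$ obeys a forward recursion of order $m$.
\end{proof}

For $F\in\cA$, let $\widetilde F$ be the symmetric matrix with the same lower
triangle. The matrices $F+\widetilde F$ are exactly the strictly lower triangular
elements of $\cT$. Define $\Phi(W)\in\cA$ by
\[
 \langle\Phi(W),F\rangle=\langle W,F+\widetilde F\rangle,\qquad F\in\cA .
\]
Then $\|\Phi(W)\|\le\sqrt2\|W\|$ and $\Phi(I)=0$. A \emph{certificate} for $T$ is
a matrix
\[
 W=\sgn T+M\quad\text{with}\quad M=Q_TMQ_{T^T},\quad \|M\|_2<1,\quad \Phi(W)=0 .
\]
The next lemma is a form of the standard subgradient argument used in
\cite{DP,UC}.

\begin{Lemma}\label{lem.cert}
If the matrix $T$ of a system of order less than $n$ has a certificate, then the
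system is recovered.
\end{Lemma}

\begin{proof}
Let $L\in\cT$ be strictly lower triangular. Then
$\|T+L\|_*\ge\langle W,T+L\rangle=\|T\|_*$. Suppose equality holds. Each left
singular vector $\av$ of $T+L$ with nonzero singular value then has
$\|W^T\av\|=1$, which forces $Q_T\av=0$. Hence $Q_TL=0$. If $L\ne0$, one of its
columns is a nonzero multiple of $\ev$, contrary to Proposition~\ref{prop.1}.
\end{proof}

\paragraph{Fourier coordinates.}
Let $\nu>0$ be a scale parameter. For
$j=-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2$ put
\[
 \theta_j=\frac{2\pi j}n,\qquad x_j=\frac{\tan(\theta_j/2)}\nu,\qquad
 \omega_j=\frac{1+\nu^2x_j^2}{n\nu},\qquad
 \fv_j=\frac1{\sqrt n}\big(e^{\ii\theta_j(p+1/2)}\big)_{p=0}^{n-1}.
\]
Subscripts $j,l$ refer to coordinates in the orthonormal basis $(\fv_j)$. A vector
is real exactly when its coordinates at $j$ and $-j$ are conjugate.

Set $\delta=(\nu+\nu^{-1})/n$. The derivative of $\arctan x_j$ with respect to $j$
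is $\pi\omega_j/(1+x_j^2)$. This quantity and the modulus of its logarithmic
derivative are both at most $\pi\delta$. Riemann sums in the variable $\arctan x$
therefore give
\begin{equation}\label{eq.riemann}
 \sum_j\omega_jf(x_j)\longrightarrow\frac1\pi\int_{\mathbb R}f(x)\,dx
 \qquad(\delta\to0)
\end{equation}
for every piecewise continuous $f$ such that $(1+x^2)f$ is bounded.

Let $D=\operatorname{diag}(1-(2p+1)/n)_{p=0}^{n-1}$, so that $\|D\|_2\le1$.
Summation gives $D_{jj}=0$ and
\[
 D_{jl}=\frac1{\ii n\sin((\theta_j-\theta_l)/2)}
       =\frac{\sqrt{\omega_j\omega_l}}{\ii(x_j-x_l)},\qquad j\ne l .
\]
For sequences $\alpha,\beta$ define
\[
 \Omega_\alpha=\sum_j\alpha_j\fv_j\fv_j^*,\qquad
 \Gamma_\beta=[\Omega_\beta,D],\qquad\text{so that}\quad
 (\Gamma_\beta)_{jl}=(\beta_j-\beta_l)D_{jl}.
\]
Both matrices are Toeplitz, since
$\Gamma_\beta(p,q)=\frac{2(p-q)}n\Omega_\beta(p,q)$. By counting dimensions, every
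Toeplitz matrix equals $\Omega_\alpha+\Gamma_\beta$, with $\beta$ unique up to a
constant. This is a version of the Hankel--Loewner correspondence \cite{Fi}. The
elements of $\cA$ are those with $\alpha$ odd and imaginary and $\beta$ even and
real.

For real $s\ne0$ let $\vv_s$ be the real vector with coordinates
$\sqrt{\omega_j}/(s-\ii x_j)$. A geometric sum shows that $\vv_s$ is proportional
to $((1+\nu s)^p(1-\nu s)^{n-1-p})_p$. Consequently,
\begin{equation}\label{eq.mode}
 \vv_t\vv_{-t}^T\ \text{ is the Toeplitz matrix of a multiple of $h^k$, when }\
 \nu t=\frac{h-1}{h+1}.
\end{equation}

\paragraph{The starting system.}
Let $R$ be a large power of two, let $\eta=R^{-3}$, and put
\[
 \cS=\{j:\ 1\le|x_j|\le1+\eta\ \text{ or }\ |x_j|\ge R\}.
\]
Thus $\cS$ consists of two thin bands and an outer band. Let $\cB$ be its
complement and $m=|\cB|$. Then
\begin{equation}\label{eq.m}
 m\le\frac{2n}\pi\arctan(\nu R)+1 .
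\end{equation}
The starting matrix is the real projection
$P=\sum_{j\in\cB}\fv_j\fv_j^*\in\cT_m$, and we write $Q=I-P$. From now on $\delta$
is small in terms of $R$.

Define real vectors $\zv,\yv\in\ran Q$ by
\[
 z_l=\ii\sqrt{\omega_l}/x_l,\qquad y_l=\sqrt{\omega_l}/x_l^2\qquad(l\in\cS).
\]
They are orthogonal, and $Q\vv_s=\zv+s\yv+O(s^2)$. Put
$\Pi=Q-\zv\zv^T/\|\zv\|^2$. Let $\uv$ be the real unit vector whose coordinates are
a positive multiple of $\sqrt{\omega_l}$ for $2R\le|x_l|\le3R$ and are zero
elsewhere. By parity, $\Pi\uv=\uv$.

The tangent space of $\cT_m$ at $P$ is $\cE=\{E\in\cT:QEQ=0\}$. Each
$E\in\cA_0:=\cA\cap\cE$ is uniquely $\Omega_\alpha+\Gamma_\gamma$ with $\alpha$ and
$\gamma$ supported in $\cB$. Associate with it the real vector $\qv_E\in\ran\Pi$
given by
\[
 (\qv_E)_l=\frac{\sqrt{\omega_l}}{x_l}\sum_{j\in\cB}\frac{\omega_j\gamma_j}{x_l-x_j}
 \qquad(l\in\cS).
\]
For $E\in\cA_0$, a real skew-symmetric $Z=\Pi Z\Pi$, and real $t$, define the
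skew-symmetric matrix
\begin{equation}\label{eq.Y}
 Y(E,Z,t)=E+PEQ+QEP+Z+\frac2{\|\zv\|^2}(\qv_E+t\yv)\wedge\zv .
\end{equation}
Our certificate will equal $I+Y(E,Z,t)-\epsilon\uv\uv^T$ to first order. It is a
contraction when $\epsilon>0$, and the added pole is unstable when $t>0$. The next
lemma shows that these two signs are compatible.

\begin{Lemma}\label{lem.sign}
One can fix $R$ so that, for all sufficiently small $\delta$, there is
$\Lambda\in\cA$ with $\|\Lambda\|\le C$, $Q\Lambda Q=\zv\wedge\yv$, and
\begin{equation}\label{eq.sign}
 \langle Y(E,Z,t),\Lambda\rangle=-4t\|\yv\|^2\ \text{ for all }E,Z,t,
 \qquad \uv^T\widetilde\Lambda\uv\le-c .
\end{equation}
\end{Lemma}

\begin{proof}
Until the last sentence of this proof, constants do not depend on $R$.

\emph{Construction.} Take $\Lambda=\Omega_\alpha+\Gamma_\beta$, where $\alpha=0$
on $\cB$ and
\[
 \alpha_l=2\ii\omega_l/x_l^3,\qquad \beta_l=x_l^{-2}\qquad(l\in\cS).
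\]
Comparing entries gives $Q\Lambda Q=\zv\wedge\yv$. To choose $\beta$ on $\cB$,
put $a_{jl}=2|D_{jl}|^2$ if exactly one of $j,l$ is in $\cB$, and
$a_{jl}=|D_{jl}|^2$ otherwise. Let
\[
 \fb(\gamma,\beta)=\sum_{j,l}a_{jl}(\gamma_j-\gamma_l)(\beta_j-\beta_l),
 \qquad \fb(\gamma)=\fb(\gamma,\gamma).
\]
If $\gamma$ is the sequence belonging to $E$, then \eqref{eq.Y} gives
\begin{equation}\label{eq.pair}
 \langle Y(E,Z,t),\Lambda\rangle=\fb(\gamma,\beta)-4\yv^T\qv_E-4t\|\yv\|^2 .
\end{equation}
By \eqref{eq.riemann}, $\sum_{j\in\cB}\omega_j\le R$ and $\|\yv\|^2\le R^{-3}$.
The Cauchy--Schwarz inequality then yields
\begin{equation}\label{eq.q}
 \|\qv_E\|^2\le R\,\fb(\gamma),\qquad |\yv^T\qv_E|\le R^{-1}\fb(\gamma)^{1/2}.
\end{equation}

Call a sequence $\psi$ harmonic at $j$ if $\sum_la_{jl}(\psi_j-\psi_l)=0$. Let
$\beta^0$ equal $x_l^{-2}$ on $\cS$ and be harmonic on $\cB$. It is even and
nonnegative, and it minimizes $\fb$ among sequences with these values on $\cS$.
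Let $\beta^1$ be the even real sequence supported in $\cB$ such that
$\fb(\gamma,\beta^1)=4\yv^T\qv_E$ for all $E\in\cA_0$. With
$\beta=\beta^0+\beta^1$, eq.~\eqref{eq.pair} becomes the first claim in
\eqref{eq.sign}.

By \eqref{eq.q}, $\fb(\beta^1)\le16R^{-2}$. The pairs with $R\le x_l\le2R$ alone
give $\fb(\beta^1)\ge cR^{-1}\sum_j\omega_j|\beta^1_j|^2$. Hence
\begin{equation}\label{eq.beta1}
 \sum_j\omega_j|\beta^1_j|\le C .
\end{equation}
The function $f=\min\{1,x^{-2}\}$, and every compactly supported Lipschitz function
$f$, satisfy
\begin{equation}\label{eq.chord}
 \frac{|f(x)-f(x')|^2}{(x-x')^2}\le\frac{C_f}{(1+x^2)(1+x'^2)} .
\end{equation}
By \eqref{eq.riemann}, both sequences $f(x_j)$ and $f(x_j/R)$ then have
$\fb\le3C_f$. In particular $\fb(\beta^0)\le C$. Since also
$\|\Omega_\alpha\|^2\le C\delta$, we obtain $\|\Lambda\|\le C$.

\emph{A formula for $\widetilde\Lambda$.} Put
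$\beta^\sharp_j=\sum_l|D_{jl}|^2(\beta_j-\beta_l)$. Parseval's identity gives
\[
 \sum_{l=1}^{n-1}\frac{\sin^2(\pi kl/n)}{\sin^2(\pi l/n)}=|k|(n-|k|),\qquad|k|<n .
\]
With $d=|p-q|/n$, this means that
$\Omega_{\beta^\sharp}(p,q)=2(d-d^2)\Omega_\beta(p,q)$. Since
$\widetilde\Gamma_\beta(p,q)=2d\,\Omega_\beta(p,q)$, it follows that
\[
 \widetilde\Lambda=\widetilde\Omega_\alpha+\Omega_{\beta^\sharp}
 +\tfrac12(D^2\Omega_\beta+\Omega_\beta D^2)-D\Omega_\beta D .
\]
We have $|\beta^\sharp_j|\le\|\Gamma_\beta\fv_j\|$, so
$|\uv^T\Omega_{\beta^\sharp}\uv|\le\max_j|u_j|\,\|\Gamma_\beta\|$, which tends to
$0$ with $\delta$. Moreover $\|\Omega_\beta\uv\|\le R^{-2}$. For $|x_j|<R$, pairing
$l$ with $-l$ in $\sum_lD_{jl}u_l$ gives
\begin{equation}\label{eq.Du}
 c\,\omega_jx_j^2R^{-3}\le|(D\uv)_j|^2\le C\omega_jR^{-1}.
\end{equation}
Together with \eqref{eq.beta1}, these estimates show that
\begin{equation}\label{eq.main}
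 \uv^T\widetilde\Lambda\uv\le-\sum_j\beta^0_j|(D\uv)_j|^2+\frac CR+o(1)
 \qquad(\delta\to0).
\end{equation}

\emph{The effect of the thin bands.} We show that the sum in \eqref{eq.main} is
much larger than $1/R$, by Moser's logarithmic test function argument \cite{Mo}.
Let $\psi$ equal $1$ on the thin bands, equal $0$ on the outer band, and be
harmonic on $\cB$. The maximum principle gives $\beta^0\ge\psi/4$. For $|x_j|<R$
it also gives $0<\psi_j\le1$ and $\sum_la_{jl}(\psi_j-\psi_l)\ge0$.

Let $\chi_j=f(x_j/R)$, where $f$ is the trapezoid equal to $1$ on $[-1/2,1/2]$ and
to $0$ outside $(-1,1)$. Set $\chi/\psi=0$ on the outer band. Then
$\fb(\psi,\chi^2/\psi)\ge0$, and
\[
 (\psi_j-\psi_l)\Big(\frac{\chi_j^2}{\psi_j}-\frac{\chi_l^2}{\psi_l}\Big)
 =(\chi_j-\chi_l)^2-\psi_j\psi_l\Big(\frac{\chi_j}{\psi_j}-\frac{\chi_l}{\psi_l}\Big)^2 .
\]
Sum this identity with the weights $a_{jl}$, and use $(s-1)^2/s\ge\log^2s$. The
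result is
\begin{equation}\label{eq.log}
 \sum_{|x_j|,|x_l|\le R/2}|D_{jl}|^2(\log\psi_j-\log\psi_l)^2\le\fb(\chi)\le C .
\end{equation}
Let $\mathcal I_0=[1,1+\eta]$ and $\mathcal I_k=(1+2^{k-1}\eta,1+2^k\eta]$ for
$1\le k\le N$, where $2^N\eta=R/4$. Thus $N\le4\log_2R$. Let $\mu_k$ be the mean of
$\log\psi_j$ over $x_j\in\mathcal I_k$, with weights $\omega_j$. By Jensen's
inequality and \eqref{eq.riemann}, $(\mu_k-\mu_{k+1})^2$ is at most $C$ times the
part of \eqref{eq.log} coming from $\mathcal I_k\times\mathcal I_{k+1}$. These parts
are disjoint, so $\sum_k(\mu_k-\mu_{k+1})^2\le C$. As $\mu_0=0$, we get
$\mu_N\ge-C\sqrt N$.

By Jensen's inequality again, the mean of $\psi$ over
$\mathcal I_N=(1+R/8,1+R/4]$ is at least $e^{-C\sqrt{\log R}}$. Now \eqref{eq.Du}
and \eqref{eq.main} give
\[
 \uv^T\widetilde\Lambda\uv\le-c\,e^{-C\sqrt{\log R}}+C/R+o(1).
\]
For large $R$ the first term dominates, and fixing one such $R$ proves the lemma.
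\end{proof}

The number $R$ is now an absolute constant. In particular, $\|\zv\|$ and $\|\yv\|$
lie between $c$ and $C$. Let $\cN$ be the orthogonal complement of $\cE$ in $\cT$.
We need the following extension estimate, proved in the Appendix.
\begin{itemize}
\item\emph{Fact 1:} $\|N\|\le C\|QNQ\|$ for all $N\in\cN$.
\end{itemize}

\begin{Lemma}\label{lem.inv}
The linear map $\cD(E,Z,\epsilon)=\Phi(Y(E,Z,0)-\epsilon\uv\uv^T)$ is onto $\cA$
and has a linear right inverse $\cD^+$ of norm at most $C$.
\end{Lemma}

\begin{proof}
Let $F\in\cA$ and $\mu=\|\cD^*F\|$. It suffices to prove $\|F\|\le C\mu$. By the
definition of $\cD$,
\begin{equation}\label{eq.mu}
 \|\Pi F\Pi\|\le\mu,\qquad|\uv^T\widetilde F\uv|\le\mu,\qquad
 |\langle Y(E,0,0),F\rangle|\le\mu\|E\|\quad(E\in\cA_0).
\end{equation}
Choose $\sigma$ so that $F'=F-\sigma\Lambda$ satisfies $\yv^TF'\zv=0$. Then
\[
 QF'Q=\Pi F\Pi+\av\wedge\zv\quad\text{for some }\av\in\ran\Pi
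 \text{ with }\av\perp\yv .
\]
Let $X=\sum_{l\in\cS}(\ii x_l)^{-1}\fv_l\fv_l^*$. This is a real skew-symmetric
contraction with $X\zv=\yv$. If $F'=\Omega_{\alpha'}+\Gamma_{\beta'}$, then
$[X,QF'Q]$ has entries $(\beta'_j-\beta'_l)z_j\bar z_l$. Hence
\[
 0=\Pi[X,QF'Q]\Pi=\Pi[X,\Pi F\Pi]\Pi+\av\wedge\yv .
\]
It follows that $\|\av\|\le C\mu$, and so $\|QF'Q\|\le C\mu$.

Write $F'=E+N$ with $E\in\cE$ and $N\in\cN$. Transposition preserves both spaces,
so $E\in\cA_0$. Fact 1 gives $\|N\|\le C\mu$. By \eqref{eq.Y} and \eqref{eq.q}, we
have $\langle Y(E,0,0),E\rangle\ge\|E\|^2$ and $\|Y(E,0,0)\|\le C\|E\|$. Since
$Y(E,0,0)$ is orthogonal to $\Lambda$,
\[
 \mu\|E\|\ge\langle Y(E,0,0),F'\rangle\ge\|E\|^2-C\mu\|E\| .
\]
Thus $\|F'\|\le C\mu$. Finally, \eqref{eq.mu} gives
$|\sigma|\,|\uv^T\widetilde\Lambda\uv|\le\mu+\|F'\|$, so $|\sigma|\le C\mu$ by
Lemma~\ref{lem.sign}.
\end{proof}

\begin{Lemma}\label{lem.exact}
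For each sufficiently small $t_0>0$ there is $\delta_0>0$ such that the following
holds whenever $0<t\le t_0$ and $\delta\le\delta_0$. There is $T\in\cT_m$ with
$\|T-P\|+\|Q_T-Q\|\le Ct$ such that
\begin{equation}\label{eq.T1}
 T_1=T+t^2\,\frac{\vv_t\vv_{-t}^T}{\|\vv_t\|\|\vv_{-t}\|}
\end{equation}
has rank $m+1$ and has a certificate. The constant $C$ does not depend on $t_0$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem.inv}, there is an absolute constant $C_1$ with
$\|\cD^+\Phi(Y(0,0,t))\|\le C_1t/2$. Let $\pv=(E,Z,\epsilon)$ range over the ball
$\|\pv\|\le C_1t$, and put $\Delta=PEQ-QEP$. The following Facts are proved in the
Appendix, with absolute implied constants.
\begin{itemize}
\item\emph{Fact 2:} There is $T=T(E)\in\cT_m$, depending smoothly on $E$, with
\[
 T=P+E+O(\|E\|^2),\quad Q_T=Q+\Delta+O(\|E\|^2),\quad
 Q_{T^T}=Q-\Delta+O(\|E\|^2).
\]
\item\emph{Fact 3:} The vectors $Q_T\vv_t$ and $Q_{T^T}\vv_{-t}$ are nonzero.
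Their normalizations $\zv_+$ and $\zv_-$ satisfy
\[
 \zv_\pm=(\zv\pm\dv)/\|\zv\|+O(t^2),\qquad \dv=PE\zv+\qv_E+t\yv .
\]
\item\emph{Fact 4:} The matrix \eqref{eq.T1} satisfies
$\sgn T_1=\sgn T+\zv_+\zv_-^T+O(t^2)$.
\end{itemize}
By Fact 3, $T_1$ has rank $m+1$, and
\[
 \Pi_+:=Q_{T_1}=Q_T-\zv_+\zv_+^T,\qquad
 \Pi_-:=Q_{T_1^T}=Q_{T^T}-\zv_-\zv_-^T .
\]
Put $H=(\qv_E+t\yv)\wedge\zv/\|\zv\|^2$ and $\Pi'=Q-\Pi$. Facts 2 and 3 give
\begin{align*}
 \zv_+\zv_-^T&=\Pi'+PE\Pi'+\Pi'EP+H+O(t^2),\\
 \Pi_+(I+Z)\Pi_-&=\Pi+PE\Pi+\Pi EP+H+Z+O(t^2).
\end{align*}
Therefore
\[
 A:=T+\zv_+\zv_-^T+\Pi_+(I+Z)\Pi_-=I+Y(E,Z,t)+O(t^2).
\]
Since $Y$ is skew-symmetric, $A^TA=I+O(t^2)$, and so $\sgn A=A+O(t^2)$. The three
summands of $A$ have mutually orthogonal column spaces and mutually orthogonal row
spaces. Thus $\sgn A=\sgn T+\zv_+\zv_-^T+V$, where
\[
 V=\sgn(\Pi_+(I+Z)\Pi_-)=(\sgn A)\Pi_-=\Pi+O(t).
\]
Define
\[
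 M=(1-t^2/n)\,V(I-\epsilon\uv\uv^T)\Pi_-,\qquad W(\pv)=\sgn T_1+M .
\]
Then $M=\Pi_+M\Pi_-$. The matrix $W(\pv)$ is continuous in $\pv$, because the ranks
of $T_1$ and $V$ are constant. Fact 4 and $\Pi\uv=\uv$ give
\begin{equation}\label{eq.W}
 W(\pv)=I+Y(E,Z,t)-\epsilon\uv\uv^T+O(t^2).
\end{equation}
For small $t_0$, the continuous map
\[
 \pv\longmapsto\cD^+\big(\cD\pv-\Phi(W(\pv))\big)=-\cD^+\Phi(Y(0,0,t))+O(t^2)
\]
sends the ball into itself. By Brouwer's theorem it has a fixed point. Applying
$\cD$ shows that $\Phi(W)=0$ at this point.

It remains to check that $\|M\|_2<1$. By \eqref{eq.W} and \eqref{eq.sign},
\[
 0=\langle\Phi(W),\Lambda\rangle
  =-4t\|\yv\|^2+\epsilon\,|\uv^T\widetilde\Lambda\uv|+O(t^2).
\]
For small $t_0$ this forces $\epsilon>0$. As $\epsilon\le C_1t_0\le1$, we obtain
$\|M\|_2\le1-t^2/n$.
\end{proof}

We now finish the proof of Theorem~\ref{thm.1}. Fix $t_0$ so small that
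Lemma~\ref{lem.exact} applies and its constant satisfies $(Ct_0)^2<t_0/(2R)$. Take
the corresponding $\delta_0$, and put
\[
 \nu=\max\Big\{\frac{h-1}{(h+1)t_0},\ \frac2{\delta_0n}\Big\},\qquad
 t=\frac{h-1}{(h+1)\nu}.
\]
For $n\ge n_0$ we have $\nu\le1/t_0$, $\delta\le\delta_0$ and
$c\min\{1,n(h-1)\}\le t\le t_0$. Let $T$ and $T_1$ be given by
Lemma~\ref{lem.exact}. By \eqref{eq.m}, after enlarging $n_0$,
\[
 \|Q\ev\|^2=1-\frac mn\ge\frac2\pi\arctan\frac{t_0}R-\frac1n
 \ge\frac{t_0}{2R}>\|Q_T-Q\|^2 .
\]
Hence $Q_T\ev\ne0$, and $T$ belongs to a system of order $m$. The number $h$ is not
one of its poles, because $\vv_t\notin\ran T$. By \eqref{eq.mode}, $T_1$ belongs to
a system of order $r=m+1$ with the simple pole $h$.

The last display and \eqref{eq.m} give the two bounds on $r$. The system is
recovered by Lemma~\ref{lem.cert}. Finally, \eqref{eq.size} follows from
$\|T_1-T\|_2=t^2$ and $\|T_1\|_2\le2$.\hfill$\square$

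\subsection{Proof of Theorem 2}

We return to Hankel matrices. The idea is to split the poles at a gap in their
moduli. The rapidly growing part then occupies a corner of $G_0$, and removing that
corner lowers the nuclear norm.

Suppose that some pole has $n\log|\lambda|>K^r$. There are at most $r-1$ other
poles. So for some $\kappa\in\{1,K,\dots,K^{r-1}\}$, no pole has
$n\log|\lambda|\in(\kappa,K\kappa]$. Write $G_0=G'+G''$, where $G'$ contains the
modes below this gap and $G''\ne0$ those above it. Put
\[
 \varepsilon=\frac1{20},\qquad
 L=\Big\lceil\frac n{K\kappa}\log\frac{2r}\varepsilon\Big\rceil,\qquad \ell=rL .
\]
Since $n\ge K\kappa$, we have $\ell\le2rn\log(40r)/(K\kappa)\le n/4$ for large
$C_0$. Let $J$ be the projection onto the last $\ell$ coordinates. We claim that
\begin{equation}\label{eq.loc}
 \|(I-J)\av\|\le\varepsilon\|\av\|\quad(\av\in\ran G''),\qquad
 \|J\av\|\le\varepsilon\|\av\|\quad(\av\in\ran G').
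\end{equation}

A vector $\av\in\ran G''$ obeys the recursion with polynomial
$\prod_\lambda(1-\lambda^{-L}\xi^L)$, where $\lambda$ runs over the poles of $G''$
with multiplicity. Thus $a(p)=\sum_{k=1}^rc_ka(p+kL)$ for $p<n-\ell$, where
$\sum_k|c_k|\le(1+\varepsilon/(2r))^r-1\le\varepsilon$. This proves the first
inequality.

For the second we use a lemma of Hal\'asz, whose sharp form is in \cite{LSV}: for
each $N\ge1$ there is a polynomial $\phi$ of degree at most $N$ with $\phi(0)=1$,
$\phi(1)=0$ and $|\phi|\le e^{C/N}$ on the closed unit disc. Take
$N=\lfloor n/(2r\kappa)\rfloor\ge r$, and form the product over the poles of $G'$,
\[
 \prod_\lambda\phi(\lambda e^{-\kappa/n}\xi)=1+\sum_{k=1}^{rN}c_k\xi^k .
\]
By Parseval's identity, $\sum_k|c_k|^2\le e^{Cr/N}-1\le Cr^2\kappa/n$. The polynomial
$\xi^N\phi(\lambda/\xi)$ vanishes at $\lambda$. Hence every $\av\in\ran G'$ satisfies
\[
 a(p)=-\sum_{k=1}^{rN}c_ke^{\kappa k/n}a(p-k),\qquad p\ge n/2 .
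\]
Here $e^{\kappa k/n}\le e^{1/2}$. It follows that
$\|J\av\|^2\le C\ell r^2\kappa n^{-1}\|\av\|^2\le Cr^3\log(40r)K^{-1}\|\av\|^2$,
which proves \eqref{eq.loc} for large $C_0$.

Let $P'$ and $P''$ be the projections onto $\ran G'$ and $\ran G''$, and let
$Q'=I-P'$. By \eqref{eq.loc}, $\|P'P''\|_2\le2\varepsilon$. Passing to diagonal blocks
does not increase the nuclear norm, so
\begin{equation}\label{eq.lower}
 \|G_0\|_*\ge\|G'+P'G''P'\|_*+\|Q'G''Q'\|_*
 \ge\|G'\|_*+(1-6\varepsilon)\|G''\|_* .
\end{equation}

Now let $f(s)=3(1-2|s|/3)_+-2(1-|s|)_+$, and let $\Psi$ multiply the $(p,q)$ entry of
a matrix by $f((p+q)/n)$. The function $f$ is the Fourier transform of a measure of
total variation at most $5$. Hence $\|\Psi(X)\|_*\le5\|X\|_*$ for all $X$. The map
$\Psi$ preserves the Hankel structure and the given entries, and $\Psi(JG''J)=0$.
Thus $G'+\Psi(G'')$ is feasible for \eqref{eq.opt}. By \eqref{eq.loc}, its nuclear norm
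is at most
\[
 \|G'\|_*+5\|G''-JG''J\|_*\le\|G'\|_*+10\varepsilon\|G''\|_* .
\]
This is less than the right side of \eqref{eq.lower}, contradicting the minimality of
$G_0$.\hfill$\square$

\section{Discussions}

The systems of Theorem~\ref{thm.1} with $r\le n/2$ are not isolated. Let $L\in\cT$ be
strictly lower triangular with $Q_{T_1}LQ_{T_1^T}=0$. By the proof of
Proposition~\ref{prop.1}, its entries obey a forward recursion of order $2r\le n$, so
$L=0$. Consequently $\Phi$ maps the matrices $M=Q_{T_1}MQ_{T_1^T}$ onto $\cA$. The
certificate can therefore be corrected after any sufficiently small change of the
system. Thus a nonempty open set of unstable systems of order $r$ is recovered.

Nuclear norm regularization does not enforce stability either. Let $w_k$ be the sum
of the entries of the certificate at the positions of $g_k$. For any $\mu>0$, the
matrix $G_0$ is the unique minimizer of
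$\frac12\sum_{k<n}(G(k,0)-g_k-\mu w_k)^2+\mu\|G\|_*$ over Hankel matrices.

The effect cannot occur for real poles with positive residues, which is the class used
in the experiment of \cite{DP}. In that case $G_0$ is positive semidefinite. If it is
a minimizer, it has a subgradient $W$ for which $w(\xi)=\sum W(p,q)\xi^{p+q}$ has
degree less than $n$, and $W\hv=\hv$ for each pole $h$. Since $|w|\le n$ on the unit
circle, a pole with $|h|>1$ would give $\sum_{p<n}h^{2p}=w(h)\le n|h|^{n-1}$. This
contradicts the inequality of the arithmetic and geometric means.

Three questions remain open.
(1) For large fixed $r$ and large $n$, the quantity $n\log\varrho(n,r)$ lies between
$cr$ and $(C_0r^4)^r$. We have not determined its true growth in $r$.
(2) We have not optimized the constants, and we do not know the least order at which
an unstable system is recovered.
(3) Our proof does not show that the other $r-1$ poles are stable. Can they always be
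chosen so?

\appendix
\section{Proofs of Facts 1, 2, 3 and 4}

\subsection{Proof of Fact 1}

The matrix $N$ has the least norm among all $F\in\cT$ with $QFQ=QNQ$. So it suffices to
find one such $F$ with $\|F\|\le C\|QNQ\|$. We may allow $F$ to be complex and then take
its real part.

Write $N=\Omega_\alpha+\Gamma_\beta$. Keep $\alpha$ on $\cS$ and replace it by $0$ on
$\cB$. For a set of indices $\mathcal J$, put
\[
 e_{\mathcal J}(\beta)=\sum_{j,l\in\mathcal J}|D_{jl}|^2|\beta_j-\beta_l|^2 .
\]
We must extend $\beta|_\cS$ to all indices so that the full sum is at most
$Ce_\cS(\beta)$. Subtract a constant so that the $\omega$-weighted mean of $\beta$ over
$R\le x_l\le2R$ vanishes. Jensen's inequality gives
\begin{equation}\label{eq.poinc}
 \sum_{j\in\cS}\frac{\omega_j|\beta_j|^2}{1+x_j^2}\le Ce_\cS(\beta).
\end{equation}

The three bands have six finite endpoints, all in $1\le|x|\le R$. In the region
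$1/2\le|x|\le2R$, both $\omega_j$ and $x_{j+1}-x_j$ lie between $c\delta$ and
$C\delta$. Enlarge each band by a small fixed distance $\eta'$, and let $\cS'$ be the
resulting set of indices. Define $j\mapsto j^*$ on $\cS'$ by fixing $\cS$ and reflecting
each added index about the nearest end index of $\cS$. For small $\eta'$ this map takes
values in $\cS$, is at most two-to-one, and satisfies
\[
 \omega_j\le C\omega_{j^*},\qquad|x_{j^*}-x_{l^*}|\le C|x_j-x_l| .
\]
Hence $\beta'_j=\beta_{j^*}$ satisfies $e_{\cS'}(\beta')\le Ce_\cS(\beta)$. The bound
\eqref{eq.poinc} also holds for the sum of $\omega_j|\beta'_j|^2/(1+x_j^2)$ over $\cS'$.

Let $0\le\chi\le1$ be a fixed Lipschitz function that equals $1$ on the bands and $0$
outside the enlarged bands. Our extension is $\chi(x_j)\beta'_j$ on $\cS'$ and $0$
elsewhere. Its full sum is at most
\[
 2e_{\cS'}(\beta')+2\sum_{j\in\cS'}|\beta'_j|^2
 \sum_l|D_{jl}|^2|\chi(x_j)-\chi(x_l)|^2 .
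\]
By \eqref{eq.chord} for $1-\chi$, the inner sum is at most $C\omega_j/(1+x_j^2)$. The
total is therefore at most $Ce_\cS(\beta)$.

\subsection{Proof of Fact 2}

Let $T\in\cT_m$ with $\|T-P\|\le c$. Then $Q_T$ is the Riesz projection of $TT^T$ for
the circle of radius $1/2$ about $0$. Expanding the resolvent about $P$ gives, with
$X=T-P$,
\begin{equation}\label{eq.proj}
 Q_T=Q-QXP-PX^TQ+O(\|X\|^2).
\end{equation}
The same formula applies to $T^T$.

Let $E'+N$, with $E'\in\cE$ and $N\in\cN$, be tangent to $\cT_m$ at $T$. Fact 1,
Proposition~\ref{prop.1} and \eqref{eq.proj} give
\[
 \|N\|\le C\|Q(E'+N)Q\|\le C\|T-P\|\,\|E'+N\| .
\]
The tangent space has dimension $2m=\dim\cE$. For small $c$ it is therefore the graph
of a linear map $\cE\to\cN$ of norm at most $C\|T-P\|$.

Starting at $P$, follow for unit time the tangent vector field whose component in $\cE$
is $E$. Its speed is at most $2\|E\|$. For small $E$, the trajectory thus stays in the
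relative interior of the compact set $\{T\in\cT_m:\|T-P\|\le c\}$. Its endpoint $T(E)$
is smooth in $E$ and equals $P+E+O(\|E\|^2)$. The other two expansions follow from
\eqref{eq.proj} and $E^T=-E$.

\subsection{Proof of Fact 3}

The norm of $\vv_t$ is not uniformly bounded, so Fact 2 cannot be used directly. We
first find a bounded expression for the direction of $Q_T\vv_t$.

Let $B=\sum_j(1-\ii x_j)^{-1}\fv_j\fv_j^*$, a real contraction. For $s\ne0$ and
$T=\Omega_\alpha+\Gamma_\beta$, comparing entries gives
\begin{equation}\label{eq.B}
 (I-(1-s)B)\vv_s=\vv_1,\qquad [B,T]=[\vv_1\vv_{-1}^T,\Omega_\beta].
\end{equation}
Thus $[B,T]=\vv_1\av^T+\bv\vv_{-1}^T$ for some vectors $\av,\bv$. By
\eqref{eq.riemann}, $\|\vv_{\pm1}\|\le C$ and $\|Q\vv_{\pm1}\|\ge c$. Hence
$Q_{T^T}\vv_{-1}\ne0$ for $T\in\cT_m$ near $P$. Since $Q_T[B,T]Q_{T^T}=0$, the vector
$Q_T\bv$ is a multiple of $Q_T\vv_1$. It follows that every column of
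$Q_TBT=Q_T[B,T]$ is a multiple of $Q_T\vv_1$.

Apply $Q_T$ to the first identity in \eqref{eq.B}, and split $\vv_s$ into $Q_T\vv_s$ and
a vector in $\ran T$. This shows that $Q_T\vv_s$ is a multiple of $\wv(Q_T,s)$, where
\[
 \wv(X,s)=\big(I-(1-s)XBX\big)^{-1}X\vv_1 .
\]
At $(X,s)=(Q,0)$ the inverse has spectral norm at most $\sqrt2$, because $|x_l|\ge1$ on
$\cS$. So $\wv$ is defined for $\|X-Q\|+|s|\le c$, and its first two derivatives are
bounded there by an absolute constant. Also
$\wv(Q,s)=Q\vv_s=\zv+s\yv+O(s^2)$.

Fix a small $s\ne0$, and differentiate the proportionality along the curve
$\sigma\mapsto T(\sigma E)$ at $\sigma=0$. Modulo $Q\vv_s$, the derivative of
$\wv(\cdot,s)$ at $Q$ in the direction $\Delta$ equals
$\Delta\vv_s=PEQ\vv_s-QEP\vv_s$. For $l\in\cS$,
\[
 (-QEP\vv_s)_l
 =\sum_{j\in\cB}\frac{\sqrt{\omega_l}\,\omega_j\gamma_j}{\ii(x_l-x_j)(s-\ii x_j)}
 =\frac{\sqrt{\omega_l}}{s-\ii x_l}\sum_{j\in\cB}\omega_j\gamma_j
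  \Big(\frac1{\ii(x_l-x_j)}-\frac1{s-\ii x_j}\Big).
\]
The last term contributes a multiple of $Q\vv_s$. Discard it and let $s\to0$. Modulo
$\zv$, the derivative of $\wv(\cdot,0)$ in the direction $\Delta$ is then
$PE\zv+\qv_E$. Since $\dv\perp\zv$, Taylor's formula and Fact 2 give
\[
 \frac{\wv(Q_T,t)}{\|\wv(Q_T,t)\|}=\frac{\zv+\dv}{\|\zv\|}+O(t^2).
\]

It remains to see that $Q_T\vv_t$ is a positive multiple of this vector. By
\eqref{eq.riemann}, for $\delta_0$ small in terms of $t_0$,
\[
 t^2\|\vv_{\pm t}\|^2\le\sum_j\frac{\omega_jt_0^2}{t_0^2+x_j^2}\le2t_0 .
\]
Hence $Q_T\vv_t=\zv+O(\sqrt{t_0})$, which proves the claim for $\zv_+$. For $\zv_-$,
replace $(T,E,t)$ by $(T^T,-E,-t)$.

\subsection{Proof of Fact 4}

The sensitivity of a real polar factor is governed by the sum of the two smallest
singular values \cite{Ma}. We prove the case needed here.

Let $S=\sgn T+\zv_+\zv_-^T$ and $X=S-\sgn T_1$. Both $S$ and $\sgn T_1$ map the row
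space $\mathcal V$ of $T_1$ isometrically onto its column space. So $U=S^T\sgn T_1$ is
orthogonal on $\mathcal V$. On this space, $|T|=S^TT$ is symmetric with kernel spanned
by $\zv_-$, and its other eigenvalues $\sigma_1,\dots,\sigma_m$ are at least $1/2$. The
determinant formula for a rank-one update gives
\[
 \det(S^TT_1|_{\mathcal V})
 =\frac{t^2(\zv_+^T\vv_t)(\zv_-^T\vv_{-t})}{\|\vv_t\|\|\vv_{-t}\|}\,
  \sigma_1\cdots\sigma_m>0 .
\]
Thus $\det U=1$. The nonzero singular values of $X=S(I-U)$ therefore occur in equal
pairs, and $\|X\|_2^2\le\|X\|^2/2$. As $X^TX=2I-U-U^T$ on $\mathcal V$,
\[
 \langle X,T\rangle=\tfrac12\tr(X^TX|T|)
 \ge\tfrac14\big(\|X\|^2-\|X\zv_-\|^2\big)\ge\tfrac18\|X\|^2 .
\]
On the other hand, $\langle X,T_1\rangle=\langle S,T_1\rangle-\|T_1\|_*\le0$. Hence
$\langle X,T\rangle\le\|X\|\,\|T_1-T\|=t^2\|X\|$, and so $\|X\|\le8t^2$.

\end{document}
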